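# Optimal and self-adapted storage capacity of extremely diluted multi-state neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest load $\alpha$ at which an extremely diluted asymmetric network can retrieve unbiased binary patterns. We use the standard recursion for the overlap and the activity, allow all node-by-node learning rules with spherical, non-concentrated couplings, and do not assume replica symmetry. For any bounded odd gain function that is non-negative on positive fields, the overlap decays to zero whenever $\alpha\ge2$. For $Q$-state neurons with even $Q\ge4$, threshold $b$ and no retrieval noise, the optimal capacity exceeds $5/4$ for every $b$, and for large $b$ its distance from 2 is asymptotic to $e^{-8b^2}/(8\sqrt{2\pi}\,b^3)$. The principle of adaptation, applied to the Hamming distance, misses this optimum: the distance from 2 of the largest load with a self-consistent solution is asymptotic to $2(Q-3)/[\pi(Q-1)b^2]$. For odd $Q$ the noiseless optimal capacity falls as $b^{-2}$.

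## 1. Introduction

It has been known since the work of Cover and Gardner [1] that a binary neuron can stabilize two random patterns per synapse, and more if errors are tolerated [2]. In an attractor network, however, the errors of one time step are the input noise of the next. This feedback can be followed exactly in extremely diluted networks [3].

Wong and Sherrington [4] optimized such networks by the *principle of adaptation*: the network is trained with the same noise that it produces during retrieval. For binary neurons there is a single order parameter, so the network with the best one-step overlap also has the best attractor. Their replica-symmetric calculation, and that of Shim, Kim and Choi [5], give a noiseless capacity of 2 however poor the retrieval is allowed to be.

Erichsen and Theumann [6] extended the principle to $Q$-state neurons by minimizing the one-step Hamming distance at self-consistent overlap and activity. For $Q=4$ they found weak solutions, or *retrievers*, that survive well beyond the capacity for perfect retrieval. One of these uses mainly the states $\pm1/3$. Its numerically determined capacity tends to 2 at large threshold, along a line on which replica symmetry is unstable.

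This raises a question. With two order parameters, the best single step need not lead to the best attractor. *What is the capacity of the best multi-state network, and does adaptation find it?* It is not evident that 2 is a limit. Threshold-linear networks can exceed their Gardner bound through imperfect retrieval [7], and replica calculations give capacities above 2 for non-monotonic neurons [8].

We prove three results for unbiased binary patterns and the learning rules of section 2.

1. No bounded odd gain function that is non-negative on positive fields sustains any overlap at $\alpha\ge2$. This holds at any retrieval noise, even if the network is retrained at every step.
2. For even $Q\ge4$ and no retrieval noise, the optimal capacity is above $1.99$ once $b\ge0.6$, and it approaches 2 at a Gaussian rate in $b$.
3. In the same setting the self-adapted capacity approaches 2 only as $b^{-2}$. Adaptation is therefore strictly suboptimal for all large $b$.

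Both rates are obtained with their exact constants.

The closest rigorous work concerns a single perceptron. Stojnic [9] proved that the error-tolerant capacity of ref. [2] is an upper bound. Montanari and Zhou [10, 11] gave outer and inner bounds on the attainable distributions of local fields, which we use. The algorithmic threshold and the free energy have since been characterized [12]. These works do not treat the feedback of errors or the self-consistency of adaptation.

Section 2 defines the networks and gives two lemmas on their local fields. The three results are proved in section 3, and section 4 discusses their scope.

## 2. Attainable networks and adaptation

Throughout, $y$ and $z$ are independent standard Gaussian variables with density $\phi$, and $\phi_0=\phi(0)$. Brackets denote averages and $x_\pm=\max(\pm x,0)$. We write

$$H(t)=\int_t^\infty\phi,\qquad G_1(t)=\langle(y-t)_+\rangle=\phi(t)-tH(t),\qquad G(t)=\langle(y-t)_+^2\rangle=H(t)-tG_1(t).$$

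Node $i$ receives $C$ inputs and is trained on $p=\lfloor\alpha C\rfloor$ independent unbiased patterns $\xi^\mu_j=\pm1$. A *learning rule* assigns couplings $J_j$, possibly at random, to the array $x_j^\mu=\xi_i^\mu\xi_j^\mu$. We require $\sum_jJ_j^2=C$ and $\max_j|J_j|\le\delta_C\sqrt C$ for some $\delta_C\to0$. The second condition makes the input noise Gaussian.

The aligned local fields are $\Lambda^\mu=C^{-1/2}\sum_jJ_jx_j^\mu$. Let $\mathcal A_\alpha$ be the set of weak limits $\rho$, as $C\to\infty$, of the distribution of $\Lambda^\mu$ for a uniformly chosen $\mu$. This set is convex, since rules can be mixed, and closed, by a diagonal argument. It decreases with $\alpha$, since dummy patterns can be inserted at random positions.

In the extremely diluted limit, the overlap $m$ and the activity $a$ evolve under parallel dynamics according to [3, 6]

$$m'=\Big\langle g\big(m\Lambda+\sqrt{a-m^2+T^2}\,z\big)\Big\rangle,\qquad a'=\Big\langle g^2\big(m\Lambda+\sqrt{a-m^2+T^2}\,z\big)\Big\rangle. \tag{1}$$

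Here $\Lambda$ has distribution $\rho$ and is independent of $z$, and $T$ is the retrieval noise. All our statements concern this recursion. For $m>0$ the argument of $g$ is $mX$, where

$$X=\Lambda+\epsilon z,\qquad \epsilon^2=(a-m^2+T^2)/m^2 .$$

We denote the probability of a sign error by $P=\Pr(X<0)$.

A $Q$-state neuron has $Q$ equidistant states running from $-1$ to $1$, and $g(x)$ is the state nearest to $x/2b$, with $b>0$. Ties are broken away from zero, and $g(0)=0$. At $T=0$ we define two capacities.

- The *optimal capacity* $\alpha_{\rm opt}$ is the supremum of the loads at which, for some $\rho\in\mathcal A_\alpha$, Eq. (1) has an attracting fixed point with $m>0$.
- A *retriever* is a fixed point with $m>0$ whose $\rho$ minimizes over $\mathcal A_\alpha$ the one-step Hamming distance $1-2m'+a'$ at the input $(m,a)$. The *self-adapted capacity* $\alpha_{\rm ad}$ is the supremum of the loads at which a retriever exists.

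Ref. [6] also requires retrievers to be stable. We do not, and this can only increase $\alpha_{\rm ad}$.

Let $D(\rho)$ be the minimum of $\langle(\Lambda-y)^2\rangle$ over all couplings of $\Lambda$ and $y$. It is attained when $\Lambda$ is a non-decreasing function of $y$. It is convex and weakly lower semicontinuous in $\rho$, and its sublevel sets are weakly compact.

**Lemma 1.** *(a) Every $\rho\in\mathcal A_\alpha$ has $D(\rho)\le1/\alpha$. In particular, $\mathcal A_\alpha$ is compact.*

*(b) Let $\lambda=\lambda_\omega(y)$, where $\omega$ is an independent label with finitely many values and each $\lambda_\omega$ is non-decreasing and 1-Lipschitz. If*

$$\langle\lambda(\lambda-y)\rangle>0\quad\text{and}\quad\langle(\lambda-y)^2\rangle\le1/\alpha, \tag{2}$$

*then the distribution of $\lambda$ belongs to $\mathcal A_\alpha$.*

For Gaussian patterns, and apart from the labels, this is due to Montanari and Zhou [10, 11]. The passage to binary patterns is a Lindeberg argument of the kind used in ref. [13].

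*Proof.* We first show that $\mathcal A_\alpha$ is unchanged if the $x_j^\mu$ are standard Gaussian. We may assume $\delta_C\ge C^{-1/4}$. For a smooth compactly supported $\ell$, consider the average of $\min_Jp^{-1}\sum_\mu\ell(\Lambda^\mu)$.

Restrict $J/\sqrt C$ to a $\delta$-net of admissible vectors, of size at most $(3/\delta)^C$. Since $\langle\|x\|_{\rm op}\rangle=O(\sqrt C)$, the error is $O(\delta)$. Next replace the minimum by the free energy at inverse temperature $\beta$, with error $O(\beta^{-1}\ln(3/\delta))$.

Now exchange the entries for Gaussian ones, one at a time and row by row. The third derivative in $x_j^\mu$ is at most $O_\beta(1/p)$ times the Gibbs average of $|J_j/\sqrt C|^3$. Up to a factor $e^{2\beta\|\ell\|_\infty}$, that average may be taken with row $\mu$ deleted. Since $\sum_j|J_j/\sqrt C|^3\le\delta_C$, the total change is $O_\beta(\delta_C)$. Letting $C\to\infty$, $\beta\to\infty$ and $\delta\to0$ in turn shows that the two minima agree asymptotically.

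These minima give the support functions of the convex sets of attainable vectors $(\langle\ell_1(\Lambda)\rangle,\dots,\langle\ell_k(\Lambda)\rangle)$. The Hausdorff distance between the sets for the two ensembles therefore tends to zero, and a diagonal argument over $k$ completes the reduction.

(a) Let $\mathbf y\in\mathbb R^p$ and $\mathbf h\in\mathbb R^C$ be independent standard Gaussian vectors. For closed $V\subset\mathbb R^p$, Gordon's inequality [14] gives

$$\Pr\big[(\Lambda^\mu)\in V\text{ for some }J\big]\le2\Pr\big[{\rm dist}(\mathbf y,V)\le|\mathbf h|\big].$$

Take for $V$ the vectors whose empirical distribution has $\sqrt D\ge\alpha^{-1/2}+\delta$. The right side tends to zero by the triangle inequality for the Wasserstein distance. Convexity and lower semicontinuity of $D$ give (a).

(b) Put $F=\lambda-y$. By monotonicity in $\alpha$ we may assume $\alpha\langle F^2\rangle=1$. Since $-1\le F'\le0$,

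$$\langle F'^2\rangle\le-\langle F'\rangle=-\langle yF\rangle=\langle F^2\rangle-\langle\lambda F\rangle<1/\alpha .$$

Assign labels to the patterns in the prescribed proportions. With $W=x/\sqrt C$, $J^0=(1,\dots,1)$ and $F(v^{-1})=0$, iterate

$$v^t=WJ^t-F(v^{t-1}),\qquad J^{t+1}=W^{\sf T}F(v^t)-\alpha\langle F'\rangle J^t .$$

The state evolution theorem [15] gives $|J^t|^2/C\to1$ for each fixed $t$. It also states that, within each label class, the pairs $(v^t_\mu,v_\mu^{t-1})$ have the limiting empirical distribution of standard Gaussians $(y,y')$ with a correlation $c_t$, where $c_{t+1}=\alpha\langle F(y)F(y')\rangle$.

This map fixes $c=1$ and has Lipschitz constant at most $\alpha\langle F'^2\rangle<1$. Hence $c_t\to1$, and the distribution of the fields $v^t+F(v^{t-1})$ tends to that of $\lambda$. Finally, normalize $J^t$, rotate the inputs at random before training, and undo the rotation afterwards. Then $J$ is uniform on the sphere, and hence admissible with probability tending to one. ∎

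We shall also need the cheapest way of suppressing sign errors at small noise. For $L>0$ define

$$\lambda_L(y)=\mathop{\rm argmin}_{\lambda\ge0}\big[(\lambda-y)^2+LH(\lambda/\epsilon)\big],\qquad D_L=\langle(\lambda_L-y)^2\rangle,\qquad P_L=\langle H(\lambda_L/\epsilon)\rangle .$$

Since $H$ is convex and decreasing on $[0,\infty)$, the function $\lambda_L$ is non-decreasing and 1-Lipschitz, and it satisfies the first condition in (2). We write $O(\epsilon^\infty)$ for terms smaller than every power of $\epsilon$.

**Lemma 2.** *Let $\epsilon\to0$ with $\epsilon^{-1/2}\le L\le\epsilon^{-1}$, and put $w=\sqrt{2\ln(L/\epsilon)}$. Then*

$$D_L-\tfrac12\sim2\phi_0\epsilon w,\qquad P_L\sim\frac{2\phi_0\epsilon}{Lw}, \tag{3}$$

*and, uniformly in $\rho$,*

$$D(\rho)+LP\ge D_L+LP_L-O(\epsilon^\infty). \tag{4}$$

*In particular, $P\le\epsilon^2$ implies*

$$D(\rho)-\tfrac12\ge(4\phi_0+o(1))\,\epsilon\sqrt{\ln(1/\epsilon)} . \tag{5}$$

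*Proof.* Wherever $\lambda_L>0$, stationarity gives $\phi(\lambda_L/\epsilon)=2\epsilon(\lambda_L-y)/L$. Since $\phi(2w)\le(\epsilon/L)^4$, it follows that $0\le\lambda_L-y_+\le2\epsilon w$ for all $y$.

On $-w^2\le y\le-w^{-2}$ the objective has negative derivative at $\lambda=0$, so stationarity holds. It gives, uniformly,

$$\lambda_L\sim\epsilon w,\qquad H(\lambda_L/\epsilon)\sim\frac{2\epsilon|y|}{Lw},\qquad(\lambda_L-y)^2-y^2\sim2\epsilon w|y| .$$

The range $y<-w^2$ contributes $O(\epsilon^\infty)$. On $y>-w^{-2}$, monotonicity gives $H(\lambda_L/\epsilon)=O(\epsilon/(Lw^3))$, and the contribution to $D_L-\langle y_-^2\rangle$ is $o(\epsilon w)$. Since $\langle y_-\rangle=\phi_0$ and $\langle y_-^2\rangle=\frac12$, this proves (3).

For $\lambda<0$ the objective is at least $L/2$, whereas its minimum over $\lambda\ge0$ is at most $(y_-+1)^2+1$. Dropping the constraint $\lambda\ge0$ thus lowers the averaged minimum by $O(e^{-L/5})$. This proves (4). The choice $L=1/\epsilon$ gives (5). ∎

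## 3. Results and discussion

### 3.1. General gain function

Call a bounded measurable function *admissible* if it is odd and non-negative on $(0,\infty)$. This includes all $Q$-state neurons and all odd sigmoids.

**Theorem 1.** *Let $\alpha\ge2$. At each step of Eq. (1) choose any $\rho\in\mathcal A_\alpha$, any $T\ge0$ and any admissible $g$ with $|g|\le1$. Then $m^2/a$ decreases strictly as long as $m\ne0$, and $m\to0$ from every initial state.*

The proof rests on an inequality for

$$e(\rho,\epsilon)=\inf_{\psi\ {\rm admissible}}\big\langle(1-\psi(X))^2\big\rangle .$$

**Lemma 3.** *If $\epsilon>0$ and $e(\rho,\epsilon)\le\epsilon^2/(1+\epsilon^2)$, then $D(\rho)\ge\frac12+\frac1{25}\min(\epsilon,\frac14)$.*

*Proof.* Write $\Lambda=\lambda(y)$ in the optimal coupling, and pair it with $\Lambda^*=\lambda(-y)$. The Gaussian parts cancel in the sum, so $k=|\Lambda+\Lambda^*|/2\epsilon$ satisfies $\langle k^2\rangle\le D/\epsilon^2$. Let $f$ be the density of $X$. Then $f(x)$ and $f(-x)$ are averages of two Gaussian densities of width $\epsilon$, centred at $\Lambda$ and $-\Lambda^*$ respectively.

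For odd $\psi$,

$$\langle(1-\psi(X))^2\rangle=\tfrac12\int\big[f(x)(1-\psi)^2+f(-x)(1+\psi)^2\big]dx .$$

Minimizing pointwise, separately for each pair, gives $e\ge\langle e^{-k^2/2}/\cosh(kz)\rangle$. We use $\cosh x\le e^{x^2/2}$ and Jensen's inequality for the convex decreasing function $\Psi(x)=e^{-x/2}(1+x)^{-1/2}$ to obtain

$$e\ge\Psi(D/\epsilon^2). \tag{6}$$

Next, for $A,B,t\ge0$ one has $A(1-t)^2+B(1+t)^2\ge B+\min(A,B)$. Apply this for $x>0$ with $A=f(x)$, $B=f(-x)$ and $t=\psi(x)$. The same pairing gives

$$e\ge P+\tfrac12\int\min\big(f(x),f(-x)\big)dx\ge P+\langle H(k)\rangle\ge P+H(\sqrt D/\epsilon). \tag{7}$$

Suppose now that the conclusion fails. In particular, $D<0.51$.

*Case $\epsilon\ge\frac12$.* The function $\ln[(1+x)\Psi(0.51x)]$ is concave, vanishes at $x=0$ and exceeds $0.03$ at $x=4$. Taking $x=\epsilon^{-2}$, Eq. (6) contradicts the hypothesis.

For smaller $\epsilon$ we use

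$$H(x)\ge\min\big\{\tfrac34,\ (2.4-x)_+^2/13\big\}. \tag{8}$$

To verify this, note that $(\sqrt H)''$ has the sign of $2xH-\phi$, and that $xH/\phi$ increases on $x>0$. So $\sqrt H$ is first concave and then convex, with its inflection point below $1.25$. Its tangent at $1.25$ is at least $0.28(2.4-x)$ for $x\le2.4$, which gives (8) on the convex part. At $x_0=2.4-\sqrt{39}/2$ the two terms in (8) agree and $H(x_0)>0.76$. Concavity and monotonicity give the rest.

Put $\kappa=2.4\epsilon$ and $\nu=1+13\epsilon^2/L$. By (8), for every $\lambda$,

$$\nu\big[(\lambda-y)^2+LH(\lambda/\epsilon)\big]\ge\min\big\{\tfrac34L\nu,\ (\kappa-y)_+^2\big\}.$$

Therefore, for any $t>0$ with $(\kappa+t)^2\le\frac34(L+13\epsilon^2)$,

$$\nu(D+LP)\ge G(-\kappa)-\Omega,\qquad \Omega=G(t)+2(\kappa+t)G_1(t). \tag{9}$$

The third derivative of $G(-\kappa)$ is $2\phi(\kappa)\ge2\phi_0(1-\kappa^2/2)$. Hence, for $\epsilon\le\frac12$,

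$$G(-\kappa)\ge0.5+1.91\epsilon+2.88\epsilon^2+1.65\epsilon^3 . \tag{10}$$

*Case $\frac14\le\epsilon\le\frac12$.* Here $H(0.715/\epsilon)$ is convex in $\epsilon$. Its tangent at $\epsilon=0.3575$, together with (7), gives

$$P\le\frac{\epsilon^2}{1+\epsilon^2}-0.302\epsilon+0.0853\le0.28\epsilon .$$

The last inequality holds at both endpoints, and so throughout by convexity.

Take $L=5$ and $t=1.75-1.1\epsilon$. This is allowed by the Cauchy–Schwarz inequality, since $1.75^2/3.75+1.3^2/9.75<1$. The function $\Omega$ is convex in $\epsilon$, being built from sums and products of positive increasing convex functions. Its endpoint values are below $0.154$ and $0.318$, so $\Omega\le0.64\epsilon$.

The left side of (9) is at most $(1+2.6\epsilon^2)(0.51+1.4\epsilon)$. Equations (9) and (10) thus require

$$1.554-1.99\epsilon-0.13/\epsilon-0.01/\epsilon^2\le0 .$$

This function is concave and positive at both endpoints, a contradiction.

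*Case $\epsilon\le\frac14$.* Take $L=1.25/\epsilon$ and $t=0.74/\sqrt\epsilon\ge1.48$. With $x=\epsilon^{3/2}\le\frac18$, the condition on $t$ reads $3.99x^2-3.552x+0.3899\ge0$, which holds. Since $\kappa\le0.6$,

$$\Omega\le B(t):=\int_t^\infty2(s+0.6)H(s)\,ds .$$

The integrand is log-concave, and hence so is $B$. At $t=1.48$ one has $B<0.152$ and $-B'/B>1.8>2/t$. Thus $t^2B(t)$ decreases beyond that point, and $\Omega\le0.61\epsilon$.

By (7), $P\le\epsilon^2$. Equations (9) and (10) now require

$$(1+2.6\epsilon^2)(0.5+1.29\epsilon)\ge0.5+1.30\epsilon+2.88\epsilon^2,$$

which is false for $0<\epsilon\le\frac14$. ∎

*Proof of Theorem 1.* If $m=0$ then $m'=0$, so assume that $m$ never vanishes. By oddness we may take $m>0$ in each step. Replacing $\Lambda$ by $-\Lambda$, which preserves $D\le\frac12$, we may also take $m'>0$.

Put $r=m^2/a$. The function $\psi(x)=(m'/a')g(mx)$ is admissible, and

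$$\langle(1-\psi(X))^2\rangle=1-r' . \tag{11}$$

If $\epsilon=0$ then $r=1$. In that case $r'=1$ would force $\Lambda>0$ almost surely, and hence $D>\frac12$. If $\epsilon>0$, Lemma 3 gives

$$r'\le1-e(\rho,\epsilon)<\frac1{1+\epsilon^2}\le r .$$

Thus $r$ decreases strictly. If its limit were positive, $\epsilon$ would eventually stay in a compact subset of $(0,\infty)$. Now $e$ is jointly continuous, because one may restrict to $|\psi|\le1$ and the law of $X$ is continuous in total variation. By compactness of $\{D\le\frac12\}$, each step would lower $r$ by a fixed amount, which is impossible. So $m^2\le r\to0$. ∎

### 3.2. Optimal $Q$-state network

From now on $T=0$, and $Q$ is fixed when $b\to\infty$.

**Theorem 2.** *(a) Let $Q\ge4$ be even. Then $\alpha_{\rm opt}>5/4$ for all $b>0$, and $\alpha_{\rm opt}>1.99$ for $b\ge0.6$. As $b\to\infty$,*

$$2-\alpha_{\rm opt}\sim\frac{e^{-8b^2}}{8\sqrt{2\pi}\,b^3}.$$

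*(b) For odd $Q\ge3$ and $b>1$, one has $(1+b^2)^{-1}\le\alpha_{\rm opt}\le(b-1)^{-2}$.*

*Proof of the lower bounds.* For a positive state $\sigma$, call the interval $\{\Lambda:g(\sigma\Lambda)=\sigma\}$ its *window*. Suppose $\rho$ is supported in the window, at a positive distance from its ends. Then $(m,a)=(\sigma,\sigma^2)$ is a fixed point, describing the state $S_i=\sigma\xi_i$. Nearby, the output differs from $\sigma$ with probability at most $2H({\rm const}/\sqrt{a-m^2})$, so the fixed point attracts.

We obtain such $\rho$ from Lemma 1(b), taking for $\lambda$ the variable $y+c$ clipped to a slightly shrunken window. By continuity, (2) may be evaluated on the closed window.

Let $Q$ be even. The smallest positive state $1/(Q-1)$ has window $(0,u)$, where $u=4b$. Gaussian integration gives the following values.

| clipping interval | $c$ | $\langle\lambda^2\rangle$ | $\langle\lambda y\rangle$ | $\langle(\lambda-y)^2\rangle$ |
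|---|---|---|---|---|
| $[0,0.6]$ | 0.7 | 0.22201 | 0.21821 | 0.7856 |
| $[0,2.4]$ | 0.02 | 0.50051 | 0.49932 | 0.5019 |

These prove the numerical bounds for $b\ge0.15$ and $b\ge0.6$ respectively. For $b\le0.15$ the window of the state 1 contains $[0.3,\infty)$. There we take $\lambda=\max(y,0.3)$, for which $\langle(\lambda-y)^2\rangle=G(-0.3)<0.79$.

For large $u$, clip to $[0,u]$ with $c=\phi(u)$. Since $G_1(u)\le\phi(u)/u^2$,

$$\langle\lambda(\lambda-y)\rangle\ge c\,[\phi_0-\phi(1)]-uG_1(u)>0,\qquad\langle(\lambda-y)^2\rangle\le\tfrac12+G(u)+c^2 .$$

Hence $1/\alpha_{\rm opt}-\frac12\le(1+o(1))G(u)$.

For odd $Q$, the window of the smallest positive state contains $(b,3b)$. Clipping $y$ to this interval gives $\langle\lambda(\lambda-y)\rangle=bG_1(-b)-3bG_1(3b)>0$ and $\langle(\lambda-y)^2\rangle\le1+b^2$.

*Proof of the upper bounds.* For odd $Q$ one has $|g(x)|\le|x|/b$. A fixed point therefore obeys $b^2a\le m^2\langle\Lambda^2\rangle+a-m^2$. For $b>1$ and $m>0$ this implies $b\le\langle\Lambda^2\rangle^{1/2}\le1+\alpha^{-1/2}$, which proves (b).

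For even $Q$ we introduce notation that will also serve below:

$$q=Q-1,\qquad M=qm,\qquad U=q\,g(mX)=2K+1,\qquad R=\langle K_+\rangle,\qquad\eta=\frac1\alpha-\frac12 .$$

Thus $K$ is $\lfloor MX/u\rfloor$ clipped to $[-Q/2,Q/2-1]$. The fixed-point equations read $\langle U\rangle=M$ and ${\rm Var}\,U=M^2\epsilon^2$.

Consider any sequence of fixed points with $m>0$, $u\to\infty$ and $\eta\to0$. Theorem 1 gives $\eta>0$. Equation (11) gives $P\le\epsilon^2$ and, with Lemma 3, $\epsilon\to0$. Equation (5) then gives $\epsilon=o(\eta)$.

As its variance vanishes, $U$ concentrates on one positive odd integer. This integer is 1, because $U\ge3$ requires $X\ge u/q$ while $\langle X^2\rangle$ is bounded. Hence $\langle K\rangle\to0$. Using $|K|\le K^2$ we obtain

$$\epsilon=o(\eta),\qquad M=1+O(\epsilon^2),\qquad P+R\le\langle K^2\rangle=(1+o(1))\,\epsilon^2/4 . \tag{12}$$

The event $\Lambda\notin[0,u/M]$ has probability at most $2P+2R=O(\epsilon^2)$. By the Cauchy–Schwarz inequality it contributes $O(\epsilon)$ to $\langle y^2\rangle$. Outside this event, $|\Lambda-y|$ is at least the distance from $y$ to $[0,u/M]$. Therefore

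$$\eta\ge G(u/M)-O(\epsilon)=G(u)-o(\eta).$$

Together with the lower bound, this gives $2-\alpha_{\rm opt}\sim4G(u)\sim8\phi(u)/u^3$. ∎

Part (a) shows that the constant 2 in Theorem 1 is sharp. It also allows a direct comparison. For $Q=4$ and $b=0.6$, the replica-symmetric retrievers in Figures 4 and 5 of ref. [6] all end below $\alpha=0.8$. The same neurons have the attractor $S_i=\xi_i/3$, free of sign errors, up to $\alpha=1.99$.

### 3.3. Self-adapted network

We now prove that adaptation loses capacity, without using replica symmetry.

**Theorem 3.** *For fixed even $Q\ge4$ and $T=0$, as $b\to\infty$,*

$$2-\alpha_{\rm ad}\sim\frac{2(Q-3)}{\pi(Q-1)\,b^2}.$$

*In particular, $\alpha_{\rm ad}<\alpha_{\rm opt}$ for all sufficiently large $b$.*

The one-step Hamming distance equals $[(q-1)^2+4qE]/q^2$, where

$$E=\langle K(K-q+1)\rangle/q .$$

Put $\gamma=(Q-3)/(Q-1)$. The values $K=-1,0,1$ cost $1,0,-\gamma$ respectively. Every $K\ge1$ costs between $-\gamma K$ and $-\gamma$, and every negative $K$ costs at least $|K|$. Hence

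$$E\ge\langle K_-\rangle-\gamma R\ge P-\gamma R . \tag{13}$$

Training can therefore lower $E$ either by removing sign errors or by promoting fields across the threshold $u$. Promotion gains $\gamma$ at a price of about $u^2$ in $D$. This suggests the scales

$$L_0=u^2/\gamma,\qquad\eta_0=16\phi_0^2/L_0 .$$

Since $2-\alpha\sim4\eta$, the theorem states that the limiting value of $\eta$ is asymptotic to $\eta_0$.

**Lemma 4.** *Let $u\to\infty$, $M\to1$ and $\eta\to0$, with $0<\epsilon\le u^{-2}$ and $\epsilon^{-1/2}\le L\le\epsilon^{-1}$. Put $s=1/\alpha-D_L$.*

*(a) If $s\ge0$, some $\rho\in\mathcal A_\alpha$ has*

$$E\le P_L-(1+o(1))\,s/L_0+O(\epsilon^\infty). \tag{14}$$

*(b) If $\epsilon\ge u^{-3}$, every $\rho\in\mathcal A_\alpha$ has*

$$s\ge L(P_L-P)+(1+o(1))\,u^2R-O(\epsilon^\infty). \tag{15}$$

*Proof.* (a) Let $v=u/M+\sqrt u$. In Lemma 1(b), take $\lambda=y+v$ with probability $s/v^2$ and $\lambda=\lambda_L(y)$ otherwise. Condition (2) holds. The first class has $K\ge1$ with probability tending to one, so its mean cost is at most $-\gamma+o(1)$. In the second class $\Pr(K\le-2)\le H(1/\epsilon)$, so its mean cost is at most $P_L+O(\epsilon^\infty)$.

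(b) In the optimal coupling put $\tilde\Lambda=\min(\Lambda,y_++1)$ and $\Delta=\Lambda-\tilde\Lambda$. Then

$$(\Lambda-y)^2\ge(\tilde\Lambda-y)^2+\Delta^2 ,$$

and the sign-error probability of $\tilde\Lambda$ is at most $P+H(1/\epsilon)$. If $y\le\sqrt u$, $\epsilon z\le1$ and $K\ge1$, then $\Delta\ge Ku/M-\sqrt u-2$. Consequently

$$\langle\Delta^2\rangle\ge(1+o(1))\,u^2\big[R-QH(\sqrt u)-QH(1/\epsilon)\big].$$

The last two terms contribute $O(\epsilon^\infty)$. Applying (4) to $\tilde\Lambda$ and using Lemma 1(a) gives (15). ∎

*Proof of Theorem 3: absence of retrievers.* Fix $0<\theta<1$. Suppose that retrievers with $\eta\le\theta^2\eta_0$ exist along a sequence $u\to\infty$. They have $\eta>0$ and satisfy (12), so $\epsilon=o(u^{-2})$.

We first show that $\epsilon$ is not too small. If $\epsilon=0$, then $E=0$. But $\lambda=\max(y,\eta)$ satisfies (2) for small $\eta$ and has $E<0$, contradicting minimality. So $\epsilon>0$.

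Take $L=\epsilon^{-0.9}$. Equations (3) and (5) give $s\ge\epsilon$ and $P_L\le\epsilon^{1.9}$. The retriever has $E\ge-\epsilon^2$ by (12) and (13). Its minimality and (14) then imply $\epsilon^{0.9}\ge(1+o(1))/L_0$, so $\epsilon\ge u^{-3}$.

Lemmas 2 and 4 now apply to $L_0$ and to $L_1=L_0/\theta$. Put $\Pi=P_{L_0}$. By (3),

$$P_{L_1}\sim\theta\Pi,\qquad\epsilon^2/4\sim\Pi\,(D_{L_0}-\tfrac12)/\eta_0 .$$

By (3) and (5), $D_{L_0}-\frac12\le(1+o(1))\eta$. Equation (12) therefore yields

$$P+R\le(\theta^2+o(1))\,\Pi . \tag{16}$$

The definition of $\lambda_{L_0}$ gives $D_{L_1}+L_0P_{L_1}\ge D_{L_0}+L_0\Pi$. Combine this with (15) at $L_1$. For $s_0=1/\alpha-D_{L_0}$ we find

$$\begin{aligned}
s_0/L_0&\ge\Pi-P+\gamma R+(\theta^{-1}-1)(P_{L_1}-P)-o(\Pi)\\
&\ge\Pi-P+\gamma R+\big[(1-\theta)^2-o(1)\big]\Pi .
\end{aligned}$$

By (16), the last expression is positive and of order $\Pi$. Lemma 4(a) at $L_0$ then provides a network whose cost is at most

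$$P-\gamma R-\big[(1-\theta)^2-o(1)\big]\Pi .$$

By (13) this is less than the cost of the retriever, a contradiction.

*Existence of retrievers.* Fix $\theta>1$. Put

$$L=L_0/\theta,\qquad\epsilon_0=\frac{\theta^2\eta_0}{4\phi_0\sqrt{\ln L_0}},$$

and define the load by $1/\alpha=D_L$, evaluated at $\epsilon=\epsilon_0$. Equation (3) gives

$$\eta\sim\theta^2\eta_0\sim4\phi_0\epsilon_0\sqrt{\ln(1/\epsilon_0)},\qquad 4P_L\sim\epsilon_0^2/\theta . \tag{17}$$

On $\mathcal A_\alpha\times[\frac12,2]\times[\epsilon_0,2\epsilon_0]$, consider the correspondence that makes three simultaneous replacements:

- $\rho$ is replaced by the set of minimizers of $E$ at $(M,\epsilon)$;
- $M$ is replaced by $\langle U\rangle$, clipped to its interval;
- $\epsilon$ is replaced by $\epsilon+M^2\epsilon^2-{\rm Var}\,U$, clipped to its interval.

All averages are continuous because $\epsilon>0$. The correspondence thus has a closed graph and non-empty convex values on a compact convex set. By the Fan–Glicksberg theorem [16] it has a fixed point.

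At that point, comparison with $\lambda=\max(y,\eta)$ gives $E\le o(1)$, since $\eta/\epsilon\to\infty$. Chebyshev's inequality gives $R=O(u^{-2})$. By (13), $\langle U\rangle\to1$, and so $M=\langle U\rangle$ for large $u$.

If ${\rm Var}\,U<M^2\epsilon^2$, then $\epsilon=2\epsilon_0$, and $P\le\epsilon^2$ by Chebyshev's inequality. Equation (5) then contradicts (17).

If ${\rm Var}\,U>M^2\epsilon^2$, then $\epsilon=\epsilon_0$. Equations (13)–(15) with $s=0$ give

$$P+\Pr(K\le-2)-\gamma R\le P_L+O(\epsilon^\infty),\qquad P\ge P_L+(\theta+o(1))\gamma R-O(\epsilon^\infty).$$

Since $\theta>1$, both $R$ and $\Pr(K\le-2)$ are $O(\epsilon^\infty)$, and $P\le P_L+O(\epsilon^\infty)$. By (17),

$${\rm Var}\,U\le4\langle K^2\rangle\le(\theta^{-1}+o(1))\,\epsilon^2,$$

which is again a contradiction.

Hence ${\rm Var}\,U=M^2\epsilon^2$, and the fixed point is a retriever with $\eta\sim\theta^2\eta_0$. Letting $\theta\to1$ in both halves gives $2-\alpha_{\rm ad}\sim4\eta_0=2\gamma/(\pi b^2)$. ∎

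## 4. Summary and concluding remarks

For unbiased binary patterns in an extremely diluted network, no admissible gain function and no node-by-node rule of section 2 gives retrieval at $\alpha\ge2$. Without retrieval noise, neurons with an even number of states come within half a percent of this limit at $b=0.6$. With an odd number of states the capacity vanishes at large threshold.

The proof of Theorem 3 shows why adaptation falls short. The Hamming distance rewards moving a few neurons from the innermost state to the next one. At the following step those neurons act as noise, which must be offset by a larger margin for all patterns. Binary neurons have no such move. The networks of section 3.2 avoid it by retrieving the pattern at the reduced amplitude $1/(Q-1)$. They have zero distance to the rescaled pattern, so they become self-adapted once the amplitude of the training target may be chosen as well.

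Some questions remain. We have not determined $\alpha_{\rm opt}$ exactly at intermediate $b$. The stability of the retriever constructed in section 3.3 has not been examined, so for stable retrievers only the upper bound on the capacity is established. Biased or sparse patterns, gain functions that are not odd, and rules that use information beyond a node's own inputs lie outside the present analysis.
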